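\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\clM}{\mathcal{M}}

\title{Finite de Finetti bounds for graphs and arrays\\ in relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number $k$ of coordinates of an exchangeable vector of length $n$ can be approximated in relative entropy by an i.i.d.\ mixture, at rate $n^{-2}$ on a finite alphabet and at rate $n^{-1}$ in general. We find the corresponding exponents for the Aldous--Hoover theorem. For exchangeable random graphs on $n$ vertices, and any sufficiently large fixed $k$, the optimal rate is $n^{-3/2}$. With $q\geq2$ edge colours it is $n^{-1-1/q}$. For three-dimensional arrays with binary entries and seven vertex labels it is $n^{-1}$, up to a factor of order $\log^2n$. The upper bound for graphs comes from a new Hellinger bound between sampling vertices with and without replacement, which is uniform in $k$. If the number of vertex types over a sample of size $m$ is $O(m^v)$ for some $v<2$, it gives approximation beyond the birthday threshold $k\approx\sqrt n$.
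\end{abstract}

\section{Information and exchangeability}

\noindent{\bf Sequences. }
An infinite exchangeable sequence on a Borel space is a mixture of independent and identically distributed (i.i.d.) sequences. A finite one need not be, but Diaconis~\cite{D77} and Diaconis and Freedman~\cite{DF80} showed that $k$ out of $n$ exchangeable variables are close to such a mixture in total variation when $k$ is small. Over the last few years the same question has been studied for relative entropy~\cite{GK21,BGK,JGK,SAY}. Gavalakis, Johnson and Kontoyiannis~\cite{GJK} survey this work and complete it with a tight bound for arbitrary measurable spaces.

Relative entropy detects something that total variation does not. For fixed $k\geq 2$, the worst-case error in total variation has order $1/n$ on every alphabet with at least two letters. In relative entropy it has order $n^{-2}$ on a finite alphabet, and order $n^{-1}$ when the alphabet is unrestricted.

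\medskip
\noindent{\bf Graphs and arrays. }
For random graphs, the part of de Finetti's theorem is played by the theorem of Aldous~\cite{Aldous} and Hoover~\cite{Hoover}, which is the basis of graphon models~\cite{LS,DJ}. The finite forms of this theorem known to us~\cite{LS,VA,LRS} all bound the error by the probability that a vertex is drawn twice. They have order $k^2/n$, and they make no use of the fact that an edge takes only two values. It is natural to ask what a finite alphabet is worth in this setting.

We show that the size of the alphabet moves from the constant into the exponent. With $q\geq2$ edge colours and $k$ fixed and large enough, the optimal rate in relative entropy is $n^{-1-1/q}$. In dimension three, a fixed finite alphabet can already force the exponent to be $1$. We also give a bound for all $k$ and $n$, in which the alphabet size of the classical sampling bounds is replaced by the number of ways in which a vertex can be joined to a sample.

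Sections~\ref{s:AH} and~\ref{s:old} contain the background. The new results are stated in Section~\ref{s:new} and proved in Sections~\ref{s:upper} and~\ref{s:lower}.

\section{The Aldous--Hoover representation theorem}\label{s:AH}

Write $[n]=\{1,\ldots,n\}$. A {\em $q$-coloured array} $X$ on $[n]$ consists of vertex {\em labels} $X_i$ in a finite set $S$, and {\em colours} $X_{ij}=X_{ji}\in[q]$ for $i\neq j$. It is {\em unlabelled} if $|S|=1$. Thus a graph is an unlabelled $2$-coloured array, and a sequence is a $1$-coloured array. A {\em three-dimensional array} also has a finite-valued entry $X_{ijl}$ for each unordered triple of distinct vertices.

A random array is {\em exchangeable} if permuting the vertices does not change its law. We write $P_k$ for the law of its restriction to $[k]$.

\begin{theorem}[Aldous~\cite{Aldous}, Hoover~\cite{Hoover}; see~\cite{Kallenberg,Austin}]\label{t:AH}
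An array on the vertex set $\{1,2,\ldots\}$ is exchangeable if and only if it has the same law as an array of the form
$$X_e=f_{|e|}\big((\xi_u)_{u\subseteq e}\big).$$
Here $e$ ranges over the singletons and pairs (and triples, in dimension three), the $\xi_u$ are i.i.d.\ uniform on $[0,1]$, and the $f_j$ are measurable functions whose values do not depend on the order in which the elements of $e$ are listed.
\end{theorem}

Given the dimension and the alphabets, let $\clM_k$ be the set of laws of the restrictions to $[k]$ of these infinite arrays. We call a law {\em dissociated} if it has a representation that does not use $\xi_\emptyset$. Conditioning on $\xi_\emptyset$ shows that every $M\in\clM_k$ is a mixture of dissociated laws. For sequences, the dissociated laws are the i.i.d.\ laws.

\section{Finite de Finetti bounds for sequences and arrays}\label{s:old}

For probability mass functions $P,M$ on a countable set, the relative entropy and the Hellinger distance are given by
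$$D(P\|M)=\sum P\log\frac PM,\qquad \dH^2(P,M)=\sum\big(\sqrt P-\sqrt M\big)^2,$$
with natural logarithms. With $\|P-M\|_{\rm TV}=\sum|P-M|$, we have $\dH^2\leq D$ and $\dH^2\leq\|P-M\|_{\rm TV}\leq2\dH$. Recall that $\dH^2$ is jointly convex, is subadditive over products, and satisfies the data processing inequality. The elementary inequality $r\log r-r+1\leq(2+\log^+r)(\sqrt r-1)^2$ gives the following converse, as in~\cite{BM}:
\begin{equation}\label{e:HtoD}
P\leq e^{\Lambda}M\quad\Longrightarrow\quad D(P\|M)\leq(2+\Lambda)\,\dH^2(P,M).
\end{equation}

For sequences, the two rates mentioned above come from the next two theorems. The first rests on Stam's comparison~\cite{Stam} of sampling with and without replacement.

\begin{theorem}[Johnson, Gavalakis and Kontoyiannis~\cite{JGK}]\label{t:JGK}
For an exchangeable vector of length $n$ with values in a finite set $S$, and for $2\leq k\leq n$, there is an i.i.d.\ mixture $M$ with
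$$D(P_k\|M)\leq\frac{(|S|-1)k(k-1)}{2(n-1)(n-k+1)}.$$
\end{theorem}

\begin{theorem}[Gavalakis, Johnson and Kontoyiannis~\cite{GJK}]\label{t:GJK}
For an exchangeable vector of length $n$ with values in any measurable space, and for $k\leq n$, there is an i.i.d.\ mixture $M$ with
$$D(P_k\|M)\leq\Lambda_{k,n}:=\log\frac{n^k(n-k)!}{n!}.$$
\end{theorem}

The discrete case of Theorem~\ref{t:GJK}, and its tightness, are due to Song, Attiah and Yu~\cite{SAY}. Note that $\Lambda_{k,n}=O(k^2/n)$, and that $\Lambda_{k,n}\leq\log2$ if $k\leq\sqrt n$.

\medskip
\noindent{\bf The birthday bound for arrays. }
The proof of Theorem~\ref{t:GJK} carries over to arrays. By exchangeability, $P_k$ is the law of the array induced on $k$ vertices drawn from $X$ without replacement. Draw the vertices with replacement instead, using any symmetric rule for the entries in which a vertex is repeated. The drawing can go on forever, so the resulting law $M$ lies in $\clM_k$. The $k$ vertices are distinct with probability $e^{-\Lambda_{k,n}}$, and so
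\begin{equation}\label{e:birthday}
P_k\leq e^{\Lambda_{k,n}}M,\qquad D(P_k\|M)\leq\Lambda_{k,n}.
\end{equation}
The same observation underlies the total variation bounds in~\cite{LS,VA,LRS}.

Stam's bound does not carry over in this way. The sampled vertices are distinguished from one another by their edges, so the ``colour of a ball'' depends on which other balls have been drawn.

\section{New finite de Finetti bounds for arrays}\label{s:new}

Define
$$\Delta_q(k,n)=\sup_X\ \inf_{M\in\clM_k}D(P_k\|M),$$
where the supremum is over exchangeable unlabelled $q$-coloured arrays on $[n]$.

\begin{theorem}\label{t:rate}
For each $q\geq2$ there is a $k_0(q)$ with the following property. For every fixed $k\geq k_0(q)$ there are constants $a,a'>0$ such that, for all large $n$,
$$a\,n^{-1-1/q}\leq\Delta_q(k,n)\leq a'\,n^{-1-1/q}.$$
The upper bound holds for every fixed $k\geq2$.
\end{theorem}

The upper bound is a special case of an estimate for all $k$. For $A\subseteq[n]$, the {\em type} of a vertex $i\notin A$ over $A$ is the vector $(X_i,(X_{ij})_{j\in A})$. Let $t(A)$ be $|A|$ plus the number of distinct types over $A$. For an exchangeable array, put
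$$c_m=\E\,t([m])\quad\text{for }m\leq n,\qquad c_m=n\quad\text{for }m>n.$$

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that the following holds. Let $X$ be an exchangeable $q$-coloured array on $[n]$, with $q\geq1$ and any finite label set. Let $2\leq k\leq n$ and $c=c_{6q^2k}$. Then there is an $M\in\clM_k$ with
\begin{align}
\dH^2(P_k,M)&\leq C\,\frac{k^2}{n}\Big(\frac cn\Big)^{1/q},\label{e:main}\\
D(P_k\|M)&\leq C\,(2+\Lambda_{k,n})\,\frac{k^2}{n}\Big(\frac cn\Big)^{1/q}.\label{e:mainD}
\end{align}
\end{theorem}

When $c$ is of order $k$, the bound~\eqref{e:main} is sharp in both $k$ and $n$.

\begin{theorem}\label{t:sharp}
For each $q\geq2$ there are positive constants $k_1,a,a'$, depending only on $q$, such that the following holds. Whenever $k_1\leq k\leq n$, there is an exchangeable $q$-coloured array on $[n]$, with at most $k$ labels and with $c_{6q^2k}\leq a'k$, for which every $M\in\clM_k$ satisfies
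$$D(P_k\|M)\geq\dH^2(P_k,M)\geq a\min\Big\{1,\ \frac{k^2}{n}\Big(\frac kn\Big)^{1/q}\Big\}.$$
\end{theorem}

In dimension three, the birthday bound~\eqref{e:birthday} cannot be improved by any power of $n$.

\begin{theorem}\label{t:three}
There is an absolute constant $a>0$ such that the following holds for all large $n$. There is an exchangeable three-dimensional array on $[n]$, with seven labels and with binary entries on pairs and triples, for which
$$D(P_k\|M)\geq\dH^2(P_k,M)\geq\frac{a}{n\log^2n}$$
for all $5\leq k\leq n$ and all $M\in\clM_k$.
\end{theorem}

\noindent{\bf Remarks. }
\begin{enumerate}
\item The law $M$ in Theorem~\ref{t:upper} comes from sampling $X$ with replacement, with two copies of a vertex joined by a colour chosen for that vertex. The choice matters. If $X$ is the complete graph and copies are left unjoined, then $D(P_k\|M)=\Lambda_{k,n}$.

\item For $k\leq\sqrt n$, the factor $2+\Lambda_{k,n}$ is at most $3$. Since $c\leq n$, the bound~\eqref{e:mainD} is then never of larger order than~\eqref{e:birthday}. If also $q=1$ and $|S|\geq k$, it has the order $|S|k^2/n^2$ of Theorem~\ref{t:JGK}.

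\item Suppose $q$ is fixed and $c_m=O(m^v)$, uniformly in $n$, for some $1\leq v<2$. Then the error tends to zero in total variation if $k=o(n^{(q+1)/(2q+v)})$, and in relative entropy if $k=o(n^{(2q+1)/(4q+v)})$. Both exponents exceed $1/2$. Threshold graphs and unit interval graphs, for example, have $v=1$, and the exponents are $3/5$ and $5/9$. The law $M$ need not be supported on the same class of graphs, and we do not claim that these exponents are optimal for any particular class.

\item Some questions are left open. We do not know whether the factor $2+\Lambda_{k,n}$ is needed when $k\gg\sqrt n$, or which power of the logarithm is correct in Theorem~\ref{t:three}. Sharpness of~\eqref{e:main} is proved only for $c$ of order $k$. No attempt is made to minimise $k_0(q)$.

\item Several tools in the proofs are standard. Lemma~\ref{l:div} is a discrete form of the usual $L^2$ bound for the Skorokhod integral~\cite{Last}. Lemma~\ref{l:loops} builds on the random-order proof of the Caro--Wei bound~\cite{AS}. The use of product tests against mixtures follows Le Cam~\cite{LeCam}. A related qualitative contrast between graphs and $3$-uniform hypergraphs, also caused by indistinguishable vertices, was found by Austin and Tao~\cite{AT} in their work on local repair.
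\end{enumerate}

\section{Sampling bounds for coloured graphs}\label{s:upper}

Fix a deterministic $q$-coloured array $G$ on $[n]$, together with a {\em loop colour} $G_{xx}\in[q]$ for each vertex $x$. A sequence of vertices $x_1,\ldots,x_k$, possibly with repetitions, induces the array with labels $G_{x_i}$ and colours $G_{x_ix_j}$. Let $P_k^G$ and $M_k^G$ be the laws of this array under sampling without and with replacement.

For $B\subseteq[n]$, call two vertices $x,y$ {\em equivalent over $B$} if $G_x=G_y$ and $G_{xz}=G_{yz}$ for all $z\in B$, loops included. Let $C_x(B)$ be the equivalence class of $x$. The classes shrink as $B$ grows.

Under $\E_\beta$, the set $B$ contains each vertex independently with probability $\beta$. We abbreviate $B\cup\{w\}$ and $B\setminus\{w\}$ to $B+w$ and $B-w$, and we use the identity
\begin{equation}\label{e:russo}
\frac{d}{d\beta}\E_\beta F(B)=\sum_w\E_\beta\big[F(B+w)-F(B-w)\big].
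\end{equation}
Define
$$f_x(B)=\frac1{|C_x(B+x)|},\qquad\Phi(\beta)=\sum_x\E_\beta f_x(B).$$
For $q=1$, $\Phi$ is the number of distinct labels. In general it takes the place of the number of colours in Stam's bound.

\begin{theorem}\label{t:sampling}
There is an absolute constant $C$ such that, for every $G$, every choice of loop colours, and $2\leq k\leq n/8$,
$$\dH^2(P_k^G,M_k^G)\leq C\Big[\frac{k^2}{n^2}\,\Phi\Big(\frac{4k}n\Big)+\frac{k^3}{n^2}\Big].$$
\end{theorem}

The idea is that a second copy of a sampled vertex looks the same as any other member of its class, so a repetition can be spread over the whole class. Let $\Pi_B$ be the orthogonal projection on $\mathbb R^n$ that averages a vector over each class over $B$, and let $\|\cdot\|$ be the Euclidean norm. Put
$$U(B)=\Pi_B\one_B,\qquad\Psi(\beta)=\E_\beta\|U(B)\|^2.$$
Primes denote derivatives in $\beta$.

\begin{lemma}\label{l:Psi}
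For $0<\beta<1$,
\begin{align}
\sum_w\E_\beta\|U(B+w)-U(B-w)\|^2&\leq2\Psi'(\beta),\label{e:Psi1}\\
\Psi(\beta)&\leq\beta\,(\beta\Phi)'+\frac{n\beta^2}{1-\beta}.\label{e:Psi2}
\end{align}
In particular, $\Psi$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $w\notin B$, and write $U(B+w)=u+u'$ with $u=\Pi_{B+w}\one_B$ and $u'=\Pi_{B+w}\one_{\{w\}}$. Since $\Pi_Bu=U(B)$, we have $\|u-U(B)\|^2=\|u\|^2-\|U(B)\|^2$. Since $u$ and $u'$ have nonnegative entries, $\|u\|^2+\|u'\|^2\leq\|u+u'\|^2$. Hence
\begin{align*}
\|U(B+w)-U(B)\|^2&\leq2\|u-U(B)\|^2+2\|u'\|^2\\
&\leq2\big(\|U(B+w)\|^2-\|U(B)\|^2\big).
\end{align*}
Together with~\eqref{e:russo}, this gives~\eqref{e:Psi1}.

Next, $\|U(B)\|^2=\sum_{x,y\in B}\one\{y\in C_x(B)\}f_x(B)$. The terms with $x=y$ have total expectation $\beta\Phi$. The others have total expectation
$$\beta^2\sum_{x\neq y}\E_\beta\big[\one\{y\in C_x(B+x+y)\}\,f_x(B+y)\big].$$
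As $f_x$ is increasing and classes shrink, the expression in brackets is at most
$$\big[f_x(B+y)-f_x(B-y)\big]+\one\{y\in C_x(B+x-y)\}\,f_x(B-y).$$
By~\eqref{e:russo}, the expectations of the first part sum to $\Phi'$. The expectation of the second part is
$$\frac1{1-\beta}\,\E_\beta\big[\one\{y\notin B\}\,\one\{y\in C_x(B+x)\}\,f_x(B)\big],$$
and for each $x$ its sum over $y$ is at most $1/(1-\beta)$. This proves~\eqref{e:Psi2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sampling}]
Put $b=k/n$ and fix $\beta\in[b,2b]$, so that $\beta\leq1/4$.

\smallskip
{\em Step 1: A path of sampling schemes.}
For $0\leq\tau\leq\beta$, let $\omega=(\omega_x)_{x\in[n]}$ be i.i.d.\ with law
$$p_\tau(0)=1-\beta,\qquad p_\tau(j)=\beta(1-\tau)\tau^{j-1},\quad j\geq1.$$
For every $\tau$, the support $B$ of $\omega$ contains each vertex independently with probability $\beta$. Let $\sigma(\omega)$ be the isomorphism class of the array induced by $\omega_x$ copies of each vertex $x$, and let $Q_\tau$ be the law of $\sigma$. At $\tau=0$ no vertex is repeated.

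\smallskip
{\em Step 2: The Fisher information of $\sigma$.}
Let $0<\tau\leq\beta$. Then $p_\tau(j-1)/p_\tau(j)\leq1/\tau$ for all $j\geq1$, so Lemma~\ref{l:div} in the Appendix applies. We use the operator $\delta$ defined there, and write $e_y$ for the unit vectors.

Let $F(\omega)$ be a bounded function of $\sigma(\omega)$. If $x$ and $y$ are equivalent over $B$, then $\sigma(\omega+e_x)=\sigma(\omega+e_y)$. So the vector $(F(\omega+e_y)-F(\omega))_y$ is fixed by $\Pi_B$, and it has the same inner product with $\one_B$ as with $U=U(B)$. By~\eqref{e:ibp}, $\E[F\delta(\one_B)]=\E[F\delta(U)]$. In other words,
\begin{equation}\label{e:swap}
\E[\delta(\one_B)\,|\,\sigma]=\E[\delta(U)\,|\,\sigma].
\end{equation}
Moreover, $\E\|U-\E^wU\|^2=\beta(1-\beta)\E_\beta\|U(B+w)-U(B-w)\|^2$. So~\eqref{e:L2} and~\eqref{e:Psi1} give
\begin{equation}\label{e:deltaU}
\E\,\delta(U)^2\leq\frac4\tau\big(\Psi+2\beta\Psi'\big)\leq\frac8\tau(\beta\Psi)'.
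\end{equation}

Directly from the definition, $\delta(\one_B)=\sum_x[\tau^{-1}\one\{\omega_x\geq2\}-\one\{\omega_x\geq1\}]$. The score of $\omega$ is therefore
\begin{gather*}
s=\sum_x\partial_\tau\log p_\tau(\omega_x)=\delta(\one_B)+\sum_xR_x,\\
R_x=\frac{(\omega_x-2)^+}{\tau}-\frac{\tau}{1-\tau}\one\{\omega_x\geq1\}.
\end{gather*}
Each $R_x$ vanishes if $\omega_x=0$, and has mean zero given $\omega_x\geq1$. Thus the $R_x$ are independent and centred, with
$$\E R_x^2\leq\tau^{-2}\,\E\big[((\omega_x-2)^+)^2\big]=\frac{\beta(1+\tau)}{(1-\tau)^2}\leq3\beta.$$
The score of $\sigma$ is $\E[s|\sigma]$. By~\eqref{e:swap} and~\eqref{e:deltaU}, its second moment $I(\tau)$ satisfies
$$I(\tau)\leq2\,\E\,\delta(U)^2+6n\beta\leq\frac{16(\beta\Psi)'+6n\beta^2}{\tau}.$$
Each probability $Q_\tau(\sigma)$ is a polynomial in $\tau$, and the $\ell^2$ norm of $\partial_\tau\sqrt{Q_\tau}$ is $\frac12\sqrt{I(\tau)}$. Minkowski's inequality now gives, for all $\tau\leq\beta$,
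\begin{equation}\label{e:path}
\dH^2(Q_0,Q_\tau)\leq\Big(\frac12\int_0^\beta\sqrt{I(t)}\,dt\Big)^2\leq16\beta(\beta\Psi)'+6n\beta^3.
\end{equation}

\smallskip
{\em Step 3: Samples of size $k$.}
Let $Q_*$ be the law of $\sigma$ when the $\omega_x$ are i.i.d.\ Poisson with mean $\alpha=-\log(1-\beta)$. Choose $\tau$ so that $1-\tau=\alpha/(e^\alpha-1)$. This ratio is at least $e^{-\alpha}$, so $\tau\leq\beta$. The law $p_\tau$ agrees with the Poisson law at $0$ and $1$, and each gives mass at most $\beta^3$ to $\{3,4,\ldots\}$. Their squared Hellinger distance is thus at most $3\beta^3$, and $\dH^2(Q_\tau,Q_*)\leq3n\beta^3$. With~\eqref{e:path},
$$\dH^2(Q_0,Q_*)\leq32\beta(\beta\Psi)'+18n\beta^3.$$

Apply the following channel to $\sigma$. If it has at least $k$ vertices, output the array on $k$ of them, chosen and ordered at random. Otherwise output a failure symbol. Given success, the output has law $P_k^G$ under $Q_0$ and law $M_k^G$ under $Q_*$. The two success probabilities $\theta,\theta'$ are at least $\PP(|B|\geq k)\geq1/2$, since a binomial law with integer mean has that mean as its median~\cite{KB}. By data processing,
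$$\dH^2(Q_0,Q_*)\geq\sum\Big(\sqrt{\theta P^G_k}-\sqrt{\theta'M^G_k}\Big)^2\geq\sqrt{\theta\theta'}\,\dH^2(P_k^G,M_k^G).$$
Hence
\begin{equation}\label{e:beta}
\dH^2(P_k^G,M_k^G)\leq64\beta(\beta\Psi)'+36n\beta^3.
\end{equation}

\smallskip
{\em Step 4: The choice of $\beta$.}
By the mean value theorem, $(\beta\Psi)'\leq2\Psi(2b)$ at some point of $[b,2b]$, and we use~\eqref{e:beta} at that point. Likewise, $(\beta\Phi)'\leq2\Phi(4b)$ at some point of $[2b,4b]$. Applying~\eqref{e:Psi2} there, and using the monotonicity of $\Psi$, gives $\Psi(2b)\leq8b\,\Phi(4b)+32nb^2$. The theorem follows.
\end{proof}

It remains to choose the loop colours. This is where the exponent $1/q$ arises.

\begin{lemma}\label{l:loops}
Fix $\beta\in(0,1)$. Let $A$ be the union of $q$ independent random sets $B_1,\ldots,B_q$, each containing every vertex independently with probability $\beta$. The loop colours of $G$ can be chosen so that
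$$\Phi(\beta)\leq n\Big(\frac{\E\,t(A)}{n}\Big)^{1/q},$$
where $t(A)$ is computed in $G$.
\end{lemma}

\begin{proof}
For a colour $a$, let $N_a(x,B)$ be the set of $y\notin B+x$ such that $G_y=G_x$, $G_{xy}=a$, and $G_{yz}=G_{xz}$ for all $z\in B-x$. This set does not involve any loop colours. Put
$$g_a(x)=\E_\beta\frac1{1+|N_a(x,B)|},$$
and let $G_{xx}$ be a colour $a$ that minimises $g_a(x)$. For this colour, $C_x(B+x)$ contains $x$ and all of $N_a(x,B)$. Therefore $\Phi(\beta)\leq\sum_x\min_ag_a(x)$.

Take $q$ uniformly random orderings of $[n]$, independent of each other and of the sets $B_a$. Let $I_a$ be the set of $x$ that precede all of $N_a(x,B_a)$ in the $a$th ordering. The sets $I_a$ are independent, and $\PP(x\in I_a)=g_a(x)$.

Suppose two distinct vertices $x,y\notin A$ have the same type over $A$, and let $a=G_{xy}$. Then $y\in N_a(x,B_a)$ and $x\in N_a(y,B_a)$, so they cannot both lie in $I_a$. It follows that $|I_1\cap\cdots\cap I_q|\leq t(A)$. Taking expectations,
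$$\sum_x\big(\min_ag_a(x)\big)^q\leq\sum_x\prod_ag_a(x)\leq\E\,t(A),$$
and H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Adding a vertex to $A$ removes at most one type, and splits each of the others into at most $q$ types. Hence $t(A)\leq t(A+w)\leq(q+1)t(A)$, and so $c_m\leq c_{m+1}\leq(q+1)c_m$. Also $k\leq c\leq n$, which gives
\begin{equation}\label{e:absorb}
\frac{k^3}{n^2}\leq\frac{k^2}n\Big(\frac cn\Big)^{1/q}.
\end{equation}
If $k>n/8$, the left side is at least $1/32$. In that case~\eqref{e:main} holds for sampling with replacement with any loop colours, because $\dH^2\leq2$.

Let $k\leq n/8$. For each realisation of $X$, choose the loop colours by Lemma~\ref{l:loops} with $\beta=4k/n$. Put $M=\E M_k^X\in\clM_k$, and recall that $P_k=\E P_k^X$. By the convexity of $\dH^2$, Theorem~\ref{t:sampling} and Jensen's inequality,
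$$\dH^2(P_k,M)\leq C\Big[\frac{k^2}n\Big(\frac{\E\,t(A)}n\Big)^{1/q}+\frac{k^3}{n^2}\Big],$$
where the expectation is now over both $X$ and $A$.

By exchangeability, $\E\,t(A)=\E\,c_{|A|}$. The size $|A|$ is binomial with mean at most $4qk$, so $\E(q+1)^{|A|}\leq e^{4q^2k}$. With $m=6q^2k$,
$$\E\,c_{|A|}\leq c_m\,\E(q+1)^{(|A|-m)^+}\leq c_m\big(1+2^{-m}e^{4q^2k}\big)\leq2c_m.$$
In view of~\eqref{e:absorb}, this proves~\eqref{e:main}. In both ranges of $k$, the bound~\eqref{e:mainD} follows from~\eqref{e:birthday} and~\eqref{e:HtoD}.
\end{proof}

\section{Lower bounds}\label{s:lower}

The lower bounds must hold for every $M\in\clM_k$, and not just for laws obtained by sampling. We prove them by constructing tests. If $\varphi>0$ and $\E_M\varphi\leq1$, the Cauchy--Schwarz inequality gives $(\sum\sqrt{PM})^2\leq\E_P[1/\varphi]$, and so
\begin{equation}\label{e:test}
\dH^2(P,M)\geq1-\Big(\sum\sqrt{PM}\Big)^2\geq1-\E_P[1/\varphi].
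\end{equation}
We will take $\varphi=1-T/8$ for a statistic $T$ with $|T|\leq4$ and $\E_MT\geq0$. Then
\begin{equation}\label{e:test2}
\E_P[1/\varphi]\leq1+\tfrac18\E_PT+\tfrac1{32}\E_PT^2.
\end{equation}
It is enough to check $\E_MT\geq0$ for dissociated $M$.

\medskip
\noindent{\bf Coloured graphs. }
In the example below, some vertices are points of a $q$-dimensional grid, and others are markers for the values of a single coordinate. The colour of a pair of points names a coordinate in which they differ. No colour can be used between two copies of one point without being contradicted by some markers.

\begin{lemma}\label{l:grid}
For each $q\geq2$ there are constants $k_0$, $N_0$ and $\eta>0$ such that the following holds. For every $N\geq N_0$ there are an unlabelled $q$-coloured array $G$ on $[N]$, and a positive function $\varphi$ of unlabelled arrays on $[k_0]$, with
$$\E_M\varphi\leq1\ \text{ for all }M\in\clM_{k_0},\qquad \E_{P^G_{k_0}}[1/\varphi]\leq1-\eta N^{-1-1/q}.$$
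\end{lemma}

\begin{proof}
Implied constants depend only on $q$, and $N$ is large.

\smallskip
{\em The array.}
Let $\Theta$ be the tree formed by three paths of lengths $1$, $2$ and $2q+1$ from a common root. It has $r=2q+5$ vertices and no nontrivial automorphism. In particular, no two of its vertices have the same neighbours. Give the names $0,1,\ldots,q$ to $q+1$ pairwise nonadjacent vertices of $\Theta$.

Let $\ell$ be the largest integer with $r\ell^q\leq N$. Divide $[N]$ into classes $V_h$, $h\in\Theta$. All have size $\ell^q$, except that one class other than $V_0,\ldots,V_q$ also takes the remaining vertices. Identify $V_0$ with $[\ell]^q$. For each $a\in[q]$, give the vertices of $V_a$ values in $[\ell]$, using every value equally often.

The {\em default} colour of a pair is $2$ if its classes are adjacent in $\Theta$, and $1$ otherwise. We use the default colours except in two cases:
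\begin{itemize}
\item distinct $x,y\in V_0$ have colour $\min\{a:x_a\neq y_a\}$;
\item $x\in V_0$ and $z\in V_a$, $a\in[q]$, have colour $2$ if $x_a$ is the value of $z$.
\end{itemize}
Call a pair {\em exceptional} if its colour is not the default. Every vertex is in at most $(q+1)\ell^{q-1}\leq N/\ell$ exceptional pairs.

\smallskip
{\em The test.}
Let $k_0=(2q+4)r+2q+2$, and give each index in $[k_0]$ an {\em intended class}, as follows. There are $2q+4$ groups of {\em anchor} indices, each with one index for every $h\in\Theta$. The others are {\em test} indices: $i,i'$ of class $0$, and $j_a,j_a'$ of class $a$ for each $a\in[q]$.

For an array $X$ on $[k_0]$, let $E$ be the event that every pair containing an anchor has the default colour for its intended classes. Define
\begin{align*}
F&=\sum_{a=1}^q\one\{X_{ii'}=a,\ X_{ij_a}=X_{i'j_a}=2\},\\
Y&=\sum_{a=1}^q\big(\ell\,\one\{X_{ij_a}=2\}-1\big)\big(\ell\,\one\{X_{ij'_a}=2\}-1\big),\\
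T&=\one_E\,\big[F-8^{-q}\ell^{-q-1}(1-8Y)\big].
\end{align*}
Since $F\leq1$ and $|Y|\leq q\ell^2$, we have $|T|\leq2$. Put $\varphi=1-T/8$.

\smallskip
{\em The test under a dissociated law.}
Use the representation in Theorem~\ref{t:AH}, and condition on all the $\xi_u$ for which $u$ consists of anchors. For a test index $j$, let $\zeta_j$ consist of $\xi_j$ and the variables of the pairs joining $j$ to the anchors. The $\zeta_j$ are i.i.d. If $E$ has positive conditional probability, it restricts each $\zeta_j$ separately, to a set that depends only on the intended class of $j$. We condition on $E$ as well. The $\zeta_j$ are then independent, with laws depending only on their classes. Given the $\zeta_j$, the colours between test indices are independent.

Write $x,y,z_a$ for $\zeta_i,\zeta_{i'},\zeta_{j_a}$. Let $W_a(x,z_a)$ be the conditional probability that $X_{ij_a}=2$, and put
$$g_a(x)=\E_{z_a}W_a(x,z_a),\qquad K_a(x,y)=\E_{z_a}\big[W_a(x,z_a)W_a(y,z_a)\big].$$
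The pair $ii'$ has some colour, so $\E F\geq\E\min_aK_a(x,y)$. Also $\E Y=\sum_a\E(\ell g_a(x)-1)^2$.

Let $\Gamma$ be the set of $x$ with $1/(2\ell)\leq g_a(x)\leq2/\ell$ for all $a$. By Markov's inequality, $\PP(\Gamma^c)\leq4\E Y$, and so $\PP(\Gamma)^2\geq1-8\E Y$. For $x\in\Gamma$, each $K_a(x,y)$ is at most $2/\ell$. Therefore
\begin{align*}
\Big(\frac2\ell\Big)^{q-1}\E F
&\geq\E\Big[\one_\Gamma(x)\one_\Gamma(y)\prod_aK_a(x,y)\Big]\\
&=\E_{z_1,\ldots,z_q}\Big(\E_x\Big[\one_\Gamma(x)\prod_aW_a(x,z_a)\Big]\Big)^2\\
&\geq\Big(\E_x\Big[\one_\Gamma(x)\prod_ag_a(x)\Big]\Big)^2\geq\frac{\PP(\Gamma)^2}{(2\ell)^{2q}}.
\end{align*}
Thus $\E F\geq8^{-q}\ell^{-q-1}(1-8\E Y)$. Removing the conditioning gives $\E_MT\geq0$.

\smallskip
{\em The test under $P=P^G_{k_0}$.}
Call a group of anchors {\em clean} if none of its vertices forms an exceptional pair with another sampled vertex. Suppose that $E$ occurs and that some group is clean. The map from intended to actual classes in that group preserves both adjacency and nonadjacency in $\Theta$. No two vertices of $\Theta$ have the same neighbours, so this map is injective. It is therefore an automorphism, and hence the identity. The colours to this group then force every test vertex to lie in its intended class.

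Let $E_1$ be the event that all test vertices lie in their intended classes. On $E\setminus E_1$, no group is clean. The exceptional pairs in the sample then cover at least $2q+4$ vertices, so they include a forest with $q+2$ edges. A given forest of this size occurs with probability at most $(2/\ell)^{q+2}$. Hence
\begin{equation}\label{e:false}
\PP(E\setminus E_1)=O(\ell^{-q-2}).
\end{equation}

Now condition on the test vertices, and assume $E_1$. With probability $1-O(1/\ell)$, all groups are clean. In that case, $E$ occurs exactly when all anchors lie in their intended classes. So the conditional probability of $E$ is $p+O(1/\ell)$, where $p$ does not depend on the test vertices. Both $p$ and $\PP(E_1)$ are bounded away from zero, and therefore so is $\PP(E)$.

On $E_1$ we have $F=0$, because two points joined by colour $a$ differ in coordinate $a$. Given $E_1$, the two markers of each class are drawn without replacement, and a direct calculation gives
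$$\E[Y|E_1]=-\frac{q(\ell-1)}{\ell^q-1},\qquad\E\big[|Y|\,\big|E_1\big]=O(1),\qquad\E[Y^2|E_1]=O(\ell^2).$$
Combining these facts with~\eqref{e:false}, and using $q\geq2$, we get
$$\E[\one_EF]=O(\ell^{-q-2}),\qquad\E[\one_EY]=O(1/\ell),\qquad\E[\one_EY^2]=O(\ell^2).$$
Consequently,
$$\E_PT=-8^{-q}\,\PP(E)\,\ell^{-q-1}+O(\ell^{-q-2}),\qquad\E_PT^2=O(\ell^{-q-2}).$$
Since $\ell\leq N^{1/q}$, the lemma follows from~\eqref{e:test2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
For unlabelled arrays, $c_m\leq m+q^m$, so the upper bound follows from~\eqref{e:mainD}. For the lower bound, take $N=n$ in Lemma~\ref{l:grid}, and let $X$ be $G$ with its vertices permuted uniformly at random. Apply~\eqref{e:test}, with $\varphi$ evaluated on the first $k_0$ indices, and use $D\geq\dH^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $k_1=\max\{4k_0,N_0\}$, with $N_0$ an integer, and let $R=\lfloor k/k_1\rfloor$. Split $[n]$ into $R$ blocks whose sizes differ by at most one. Each size is at least $N_0$, and lies between $n/(2R)$ and $2n/R$. Label each vertex by its block, colour each block as in Lemma~\ref{l:grid}, and use colour $1$ between blocks. Let $X$ be this array with its vertices permuted uniformly at random.

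Let $m=6q^2k$. If $m>n$, then $c_m\leq m$. Otherwise, let $m_b$ be the number of vertices of $[m]$ in block $b$. The vertices of that block have at most $q^{m_b}$ types. Since $\E\binom{m_b}{j}\leq(2m/R)^j/j!$, we have $\E q^{m_b}\leq e^{2(q-1)m/R}$. As $R\geq k/(2k_1)$, it follows that $c_m\leq a'k$.

Call a label {\em full} if at least $k_0$ of the indices in $[k]$ carry it. For each full label, evaluate the test of that block on the first $k_0$ such indices, and let $\varphi$ be the product of the results. Under a dissociated law, given the labels, the arrays on the different label classes are independent and dissociated. So $\E_M\varphi\leq1$ for all $M\in\clM_k$.

Under $P_k$, given the labels, the samples from different blocks are independent. Hence $\E_{P_k}[1/\varphi]\leq\E(1-\epsilon)^J$, where $J$ is the number of full labels and $\epsilon=\eta(2n/R)^{-1-1/q}$. The number of indices carrying a given label is hypergeometric, with mean at least $2k_0\geq 8$ and variance at most its mean. Chebyshev's inequality gives $\E J\geq R/2$. By convexity,
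$$(1-\epsilon)^J\leq1-\frac JR\big(1-(1-\epsilon)^R\big).$$
So~\eqref{e:test} yields $\dH^2(P_k,M)\geq\frac12(1-e^{-R\epsilon})$. Finally, $R\epsilon$ is at least a constant multiple of $k(k/n)^{1+1/q}$.
\end{proof}

\medskip
\noindent{\bf Three-dimensional arrays. }
With a third index, a pair of points can name a coordinate in which they differ without needing a separate colour for each coordinate. The grid can then have dimension of order $\log n$.

\begin{proof}[Proof of Theorem~\ref{t:three}]
By data processing, it suffices to take $k=5$.

\smallskip
{\em The array.}
Let $L=\lfloor\log_2(n/2)\rfloor$. There are $2^L$ {\em points}, identified with the strings in $\{0,1\}^L$. There are $\lfloor n/(2L)\rfloor$ {\em markers} at each of the levels $1,\ldots,L$. The remaining vertices are idle. The seven labels are: point, idle, {\em first} marker (level $1$), {\em last} marker (level $L$), and three labels that record the level of any other marker modulo $3$. Thus the label of every marker determines its residue modulo $3$.

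For a point $x$ and a marker $z$ at level $j$, the pair entry is the bit $x_j$. For two markers, it is $1$ exactly when their levels differ by one. For two points and a marker at level $j$, the triple entry is $1$ exactly when the points differ in one of their first $j$ coordinates. All other entries are $0$. Let $X$ be this array with its vertices permuted uniformly at random.

\smallskip
{\em The test.}
Name the five indices $x,y,z,z',z''$. Let $E$ be the event that $x,y$ are labelled as points and the other three as markers. Write $z\to z'$ if $X_{zz'}=1$ and the residue of $z'$ is one more than that of $z$. Let $F$ count how many of the following events occur:
\begin{enumerate}
\item[(i)] $z$ is first, $X_{xz}=X_{yz}$, and $X_{xyz}=1$;
\item[(ii)] $z\to z'$, $X_{xyz}=0$, $X_{xz'}=X_{yz'}$, and $X_{xyz'}=1$;
\item[(iii)] $z$ is last and $X_{xyz}=0$.
\end{enumerate}
Let $a^+(z)$ and $a^-(z)$ be the indicators that $z$ is not last and not first, respectively. Define
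\begin{align*}
Y={}&\big(L\one\{z\to z'\}-a^+(z)\big)\big(L\one\{z\to z''\}-a^+(z)\big)\\
&+\big(L\one\{z'\to z\}-a^-(z)\big)\big(L\one\{z''\to z\}-a^-(z)\big)\\
&+\big(L\one\{z\text{ is first}\}-1\big)\big(L\one\{z'\text{ is first}\}-1\big),\\
T={}&\one_E\,\big[F-2^{-L-5}L^{-2}(1-L^6Y)\big].
\end{align*}
We have $|Y|\leq3L^2$, so $|T|\leq4$ for large $n$.

Under $P_5$, the probability of $E$ is bounded away from zero, and $F=0$ on $E$. On $E$, the statistic $Y$ is a function of the three levels, and it would have mean zero if they were independent and uniform. So $\E[Y|E]=O(L^2/n)$. It follows that $-\E T$ has order $1/(nL^2)$, while $\E T^2=O(L^{12}/n^2)$. By~\eqref{e:test} and~\eqref{e:test2}, it only remains to show that $\E_MT\geq0$ for dissociated $M$.

\smallskip
{\em The test under a dissociated law.}
We may assume that $M(E)>0$, and condition on $E$. Identify a marker with its vertex variable $\xi$, and let $\mu$ be the conditional law of this variable. Let $W(z,z')$ be the probability of $z\to z'$ given the two vertex variables. Put $\pi=\mu(\text{first})$ and
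$$d^+(z)=L\int W(z,z')\,d\mu(z'),\qquad d^-(z')=L\int W(z,z')\,d\mu(z).$$
Then
$$\E Y=\int(d^+-a^+)^2d\mu+\int(d^--a^-)^2d\mu+(L\pi-1)^2\geq0.$$
If $\E Y\geq L^{-6}$, there is nothing to prove. Otherwise, each of $\int|d^\pm-a^\pm|\,d\mu$ and $|L\pi-1|$ is at most $L^{-3}$, and in particular $1/\pi\leq L+1$. We show that in this case $\E F\geq2^{-L-5}L^{-2}$.

Put $b^\pm=a^\pm/\max\{1,d^\pm\}$ and $\widetilde W(z,z')=LW(z,z')b^+(z)b^-(z')$. The integral of $\widetilde W$ over $z'$ is at most $a^+(z)$, and its integral over $z$ is at most $a^-(z')$. We have $1-b^+b^-\leq(1-b^+)+(1-b^-)$, and $d^\pm(1-b^\pm)$ is the positive part of $d^\pm-a^\pm$. Hence
\begin{equation}\label{e:leak}
\int a^+d\mu-\iint\widetilde W\,d\mu\,d\mu\leq3L^{-3}.
\end{equation}

Run a killed Markov chain $z_1,\ldots,z_J$, started from $\mu(\cdot\,|\,\text{first})$, with transition density $\widetilde W$. On $\{J\geq j\}$, the state $z_j$ has density $h_j/\pi$ with respect to $\mu$, where
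$$h_1=1-a^-,\qquad h_{j+1}(z')=\int h_j(z)\widetilde W(z,z')\,d\mu(z).$$
By induction on the number of terms, $\sum_jh_j\leq(1-a^-)+a^-=1$. Therefore $\E J\leq1/\pi\leq L+1$.

Say that the chain {\em succeeds} if it stops at a last marker. By~\eqref{e:leak} and $\sum_jh_j\leq1$, it fails with probability at most $3L^{-3}/\pi\leq1/L$. Thus $\E[J\,|\,\text{success}]\leq L+3$.

Now generate the array on two points $x,y$ and $J$ markers with vertex variables $z_1,\ldots,z_J$, drawing all other variables afresh. Given the chain, the binary strings $(X_{xz_j})_{j\leq J}$ and $(X_{yz_j})_{j\leq J}$ are i.i.d., so they coincide with probability at least $2^{-J}$. By Jensen's inequality, the probability that the chain succeeds and the strings coincide is at least $2^{-L-4}$.

On that event, the string $(X_{xyz_j})_{j\leq J}$ starts with $1$, or passes from $0$ to $1$, or ends with $0$. So one of the patterns (i)--(iii) occurs along the chain, if we omit the requirement $z\to z'$ from (ii). Given the vertex variables, that requirement is independent of the rest of (ii), because no other entry in (ii) uses $\xi_{zz'}$.

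The densities of $z_1$ and $z_J$ are at most $1/\pi$. The densities of the pairs $(z_j,z_{j+1})$ sum to at most $\widetilde W/\pi\leq LW/\pi$. A union bound therefore gives
$$2^{-L-4}\leq\frac L\pi\,\E F\leq2L^2\,\E F,$$
as required.
\end{proof}

\appendix
\section{Appendix}

Let $p$ be a strictly positive probability mass function on $\{0,1,2,\ldots\}$. Put $\rho(0)=0$ and $\rho(j)=p(j-1)/p(j)$ for $j\geq1$. Let $\omega_1,\ldots,\omega_n$ be i.i.d.\ with law $p$, and let $\E^w$ denote integration over $\omega_w$ alone. For a bounded function $u(\omega)=(u_y(\omega))_{y\in[n]}$, define
$$\delta(u)=\sum_yZ_y,\qquad Z_y=\rho(\omega_y)\,u_y(\omega-e_y)-u_y(\omega),$$
where the first term of $Z_y$ is zero when $\omega_y=0$.

\begin{lemma}\label{l:div}
Suppose that $\rho\leq1/\tau$ for some $\tau\in(0,1]$. Then, for every bounded $F$,
\begin{equation}\label{e:ibp}
\E[F\,\delta(u)]=\E\sum_yu_y(\omega)\big[F(\omega+e_y)-F(\omega)\big],
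\end{equation}
and
\begin{equation}\label{e:L2}
\E\,\delta(u)^2\leq\frac4\tau\Big(\E\|u\|^2+\sum_w\E\|u-\E^wu\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Shifting the index of summation shows that, for bounded $g$,
$$\E^y[\rho(\omega_y)g(\omega)]=\E^y[g(\omega+e_y)].$$
This gives~\eqref{e:ibp}, and also $\E^yZ_y=0$. The same identity gives
$$\E Z_y^2\leq2\,\E\big[\rho(\omega_y+1)\,u_y^2\big]+2\,\E u_y^2\leq\frac4\tau\,\E u_y^2.$$
For $w\neq y$, the linear map $u_y\mapsto Z_y$ commutes with $\E^w$. Applying the last bound to $u_y-\E^wu_y$, we get
$$\E(Z_y-\E^wZ_y)^2\leq\frac4\tau\,\E(u_y-\E^wu_y)^2.$$
Finally, since $\E^yZ_y=\E^wZ_w=0$,
\begin{align*}
\E[Z_yZ_w]&=\E\big[(Z_y-\E^wZ_y)(Z_w-\E^yZ_w)\big]\\
&\leq\tfrac12\E(Z_y-\E^wZ_y)^2+\tfrac12\E(Z_w-\E^yZ_w)^2.
\end{align*}
Summing over $y\neq w$ and adding the diagonal terms proves~\eqref{e:L2}.
\end{proof}

\begin{thebibliography}{99}

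\bibitem{Aldous} D.J. Aldous. Representations for partially exchangeable arrays of random variables. {\em J. Multivariate Anal.}, 11:581--598, 1981.

\bibitem{AS} N. Alon and J.H. Spencer. {\em The probabilistic method}. Wiley, fourth edition, 2016.

\bibitem{Austin} T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. {\em Probab. Surv.}, 5:80--145, 2008.

\bibitem{AT} T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. {\em Random Structures Algorithms}, 36:373--463, 2010.

\bibitem{BGK} M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

\bibitem{BM} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. {\em Bernoulli}, 4:329--375, 1998.

\bibitem{D77} P. Diaconis. Finite forms of de Finetti's theorem on exchangeability. {\em Synthese}, 36:271--281, 1977.

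\bibitem{DF80} P. Diaconis and D.A. Freedman. Finite exchangeable sequences. {\em Ann. Probab.}, 8:745--764, 1980.

\bibitem{DJ} P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. {\em Rend. Mat. Appl.}, 28:33--61, 2008.

\bibitem{GJK} L. Gavalakis, O. Johnson, and I. Kontoyiannis. Finite de Finetti bounds in relative entropy. arXiv:2407.12921, 2024.

\bibitem{GK21} L. Gavalakis and I. Kontoyiannis. An information-theoretic proof of a finite de Finetti theorem. {\em Electron. Commun. Probab.}, 26:1--5, 2021.

\bibitem{Hoover} D.N. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, Princeton, 1979.

\bibitem{JGK} O. Johnson, L. Gavalakis, and I. Kontoyiannis. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632, 2024.

\bibitem{KB} R. Kaas and J.M. Buhrman. Mean, median and mode in binomial distributions. {\em Statist. Neerlandica}, 34:13--18, 1980.

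\bibitem{Kallenberg} O. Kallenberg. {\em Probabilistic symmetries and invariance principles}. Springer, 2005.

\bibitem{Last} G. Last. Stochastic analysis for Poisson processes. In G. Peccati and M. Reitzner, editors, {\em Stochastic analysis for Poisson point processes}. Springer, 2016.

\bibitem{LRS} S. Lauritzen, A. Rinaldo, and K. Sadeghi. On exchangeability in network models. {\em J. Algebr. Stat.}, 10:85--114, 2019.

\bibitem{LeCam} L. Le Cam. {\em Asymptotic methods in statistical decision theory}. Springer, 1986.

\bibitem{LS} L. Lov\'asz and B. Szegedy. Limits of dense graph sequences. {\em J. Combin. Theory Ser. B}, 96:933--957, 2006.

\bibitem{SAY} R. Song, K.M. Attiah, and W. Yu. Coded downlink massive random access and a finite de Finetti theorem. arXiv:2405.08301, 2024.

\bibitem{Stam} A.J. Stam. Distance between sampling with and without replacement. {\em Statist. Neerlandica}, 32:81--91, 1978.

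\bibitem{VA} A. Volfovsky and E. Airoldi. Sharp total variation bounds for finitely exchangeable arrays. arXiv:1407.6092, 2014.

\end{thebibliography}

\end{document}
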